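\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,mathptmx,hyperref}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{The Screening Number Determines the Complexity of Stackelberg Risk Preference Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Complexity of Stackelberg Risk Preference Design}
\institute{}
\maketitle

\begin{abstract}
In the Stackelberg risk preference design (STRIPE) problem of Liu and Zhu, a leader reshapes the distribution of risk preference types in a population in order to steer its decision. We determine how hard it is to find an $\epsilon$-robust $\delta$-approximate Stackelberg equilibrium. For every family of coherent risk measures, the answer is given by its screening number $S(\sigma)$: the largest number of populations that a menu of random losses can separate with incentive margin $\sigma$. Up to polynomial factors, the randomized first-order oracle complexity of STRIPE is $S(\Theta(\epsilon\delta))$. This holds for all coherent types when $\delta\le\epsilon$, and for spectral types without that restriction. The remaining case loses a logarithmic factor in the margin. For arbitrary law-invariant types and $N$ samples, we reduce STRIPE to $N^{O(1)}\exp(O(\sqrt{\ln N/(\epsilon\delta)}))$ convex programs, whatever the number of types and decision variables. The exponent is optimal for average value-at-risk types, unconditionally in the oracle model and under Gap-ETH for explicit linear instances. Finally, a spectral family can be designed with polynomially many queries exactly when it spans a finite-dimensional space.
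\keywords{Coherent risk measures \and Bilevel programming \and Oracle complexity \and Screening}
\subclass{91A65 \and 90C60 \and 90C15}
\end{abstract}

\section{Introduction}
\label{sec:intro}

A coherent risk measure \cite{artzner} describes how a decision-maker ranks random losses, and stochastic programming usually takes it as given. Liu and Zhu \cite{stripe} made it a design variable. In their Stackelberg risk preference design (STRIPE) problem, each type $\theta$ in a population has a risk measure $\rho_\theta$. A leader pays a Wasserstein cost to move the distribution of types to $\mu$. A follower then minimizes the $\mu$-average of the risks of a convex random loss. The leader anticipates that the response is only $\epsilon$-optimal, and she seeks a design within $\delta$ of her best one.

Liu and Zhu estimate the cost of candidate designs and derive a sampled single-level reformulation. That reformulation is nonconvex, and it comes with no bound on the work needed to reach an equilibrium. A grid search over designs is exponential in the number of types, which may be infinite. This leaves a basic question about the model: for which families of risk preferences can the leader find a good design, and with how much work?

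In this paper, we answer the question through a quantity from the theory of screening. An insurer who cannot observe its clients' types offers a menu and lets them select from it \cite{rs}. Say that a menu of random losses screens a list of populations with margin $\sigma$ if each population prefers its own item, by at least $\sigma$, to every diversified combination of the other items. The \emph{screening number} $S(\sigma)$ is the length of the longest such list. It depends only on the family of types.

Our main result is that the screening number governs design. Let there be $N$ scenarios and $n>N$ decision variables. Let $Q$ be the number of first-order queries to the follower's loss that an optimal randomized algorithm needs to find an equilibrium. For every family of coherent risk measures and all small $\delta\le\epsilon$,
\begin{equation}
\frac23\,S(64\epsilon\delta)-\frac1{4\epsilon\delta}
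\;\le\; Q\;\le\;
C\,\frac{nN}{\delta}\,\ln^2\!\Big(\frac1{\epsilon\delta}\Big)\,S\Big(\frac{\epsilon\delta}{48}\Big),
\label{eq:main}
\end{equation}
where $C$ is an absolute constant (Theorems \ref{thm:upper} and \ref{thm:lower}). The screening number appears to the first power on both sides. No law invariance, smoothness, growth condition or uniqueness of the response is assumed. We require the leader's loss to be concave if she is pessimistic and convex if she is optimistic, so that evaluating a single design is a convex problem. When $\delta>\epsilon$, the bounds remain true for spectral types. For other types, our lower bound then loses at most a logarithmic factor in the margin.

The upper bound comes from an algorithm that tests randomly drawn benchmark losses. A test returns either a decision that every population finds almost as good as the benchmark, or a certificate that the benchmark is out of reach. The key fact is that tests of either kind form a screening menu unless one of them is made redundant by the others. For the lower bound, we use translation equivariance to turn any menu into a family of instances, each of which hides one item.

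We then consider law-invariant types on $N$ samples, the data-driven setting of \cite{stripe}. Every such instance reduces to $N^{O(1)}\exp(O(\sqrt{\ln N/(\epsilon\delta)}))$ convex programs (Theorem \ref{thm:scheme}). For polyhedral data this is an efficient polynomial-time approximation scheme, although both levels have unbounded dimension. The exponent is optimal for the average value-at-risk (AV@R), both in the oracle model and, under Gap-ETH, for explicit linear instances (Theorems \ref{thm:avar} and \ref{thm:hard}).

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:problem} sets up the model. Section \ref{sec:analysis} proves (\ref{eq:main}). Section \ref{sec:reform} treats law-invariant types. Section \ref{sec:apps} gives two applications, and Section \ref{sec:conclusion} lists what remains open.

\section{Related Works}
\label{sec:related}

The model and the solution concept are from \cite{stripe}. Related models of influence on risk attitudes appear in \cite{cyber,liu26}. We are not aware of earlier complexity bounds for STRIPE.

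Robustness to near-optimal followers is studied for bilevel programs in \cite{besancon} and for bimatrix games by Gan et al.\ \cite{gan}, who prove NP-hardness and give a quasi-polynomial approximation scheme. Sinha \cite{sinha} proves hardness of constant additive approximation in finite Stackelberg games whose players have fixed convex risk measures. There the leader acts on the follower's payoffs. Theorem \ref{thm:scheme} shows that acting on law-invariant preferences is easier. Recent reformulations of pessimistic bilevel programs include \cite{parra,stein}, and general hardness results are in \cite{bolte}. Oracle bounds for bilevel programs such as \cite{ji,pan} concern stationary points. Ours concern global solutions and hold separately for each family of follower objectives.

Our algorithm keeps inner and outer approximations of a convex set, as sandwich methods do \cite{benson,rote}. Its sampling scheme, and the symmetrization argument that analyzes it, are taken from the inference dimension method of Kane et al.\ \cite{kane}, which is related to Clarkson's algorithm \cite{clarkson}. The screening number plays the role that the star number plays in active learning \cite{hanneke}. What we add is the identification of the parameter, the proof that it bounds both kinds of irredundant tests, and the matching construction. Hiding one of many alternatives from an oracle is a classical device \cite{ny}.

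The covering estimate in Section \ref{sec:reform} is a constructive multiscale version of the one-dimensional entropy bound for convex functions \cite{bronshtein,dudley}. Related nets give portfolios of size $N^{O(1/\epsilon)}$ that are $(1+\epsilon)$-optimal for all ordered or symmetric norms \cite{cs,gms}. Comparing a decision with a benchmark under many risk attitudes at once is the idea behind stochastic dominance constraints \cite{dr} and behind the representation of risk measures in \cite{maowang}.

\section{Problem Formulation}
\label{sec:problem}

In this section, we recall STRIPE on a finite scenario space and define the two quantities compared in (\ref{eq:main}). Throughout, $C$ is an absolute constant that may change from line to line.

\subsection{Risk Preference Types}

Let $\Xi=\{1,\dots,N\}$ with $N\ge2$, so that a random loss is a vector $Z\in\R^N$. A function $\rho:\R^N\to\R$ is a \emph{coherent risk measure} if it is monotone, convex and positively homogeneous, and $\rho(Z+a)=\rho(Z)+a$ for constants $a$. A \emph{family of types} is a compact set $\Theta\subset\R$ together with coherent risk measures $\rho_\theta$ such that $\theta\mapsto\rho_\theta(Z)$ is continuous for every $Z$.

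Let $\cQ$ be the weakly compact set of probability measures on $\Theta$, whose elements we call populations or designs. For $\mu\in\cQ$, the average $\chi_\mu:=\int\rho_\theta\,d\mu(\theta)$ is coherent. Hence $\chi_\mu(Z)=\max_{\zeta\in\mathfrak m_\mu}\langle\zeta,Z\rangle$, where $\mathfrak m_\mu$ is the compact convex set of probability vectors $\zeta$ with $\langle\zeta,\cdot\rangle\le\chi_\mu$ \cite{artzner}. The \emph{excess} of $Z$ over a benchmark $Y$ is
\[
\ex(Z,Y):=\max_{\mu\in\cQ}\,[\chi_\mu(Z)-\chi_\mu(Y)].
\]
It is convex and monotone in $Z$. For every nonempty compact convex $\cK\subset\R^N$, the minimax theorem \cite{sion} gives
\begin{align}
\min_{Z\in\cK}\chi_\mu(Z)&=\max_{\zeta\in\mathfrak m_\mu}\min_{Z\in\cK}\langle\zeta,Z\rangle,\label{eq:mm1}\\
\min_{Z\in\cK}\ex(Z,Y)&=\max_{\mu\in\cQ}\min_{Z\in\cK}\,[\chi_\mu(Z)-\chi_\mu(Y)].\label{eq:mm2}
\end{align}

When we speak of laws, the scenarios are equally likely, as in a sample average approximation. A type is then \emph{law-invariant} if it is invariant under permutations of $\Xi$. It is \emph{spectral} \cite{acerbi} if $\rho_\theta(Z)=\langle\omega_\theta,Z^\downarrow\rangle$, where $\omega_\theta$ is a nonincreasing probability vector and $Z^\downarrow$ is the nonincreasing rearrangement of $Z$. In that case $\chi_\mu$ is spectral with weights $\omega_\mu:=\int\omega_\theta\,d\mu$, and $\omega_\mu\in\mathfrak m_\mu$ by the rearrangement inequality.

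\begin{definition}
\label{def:menu}
(Screening number.) For $\sigma>0$, a \emph{$\sigma$-menu} of size $K$ is a list of pairs $(\mu_i,Z_i)\in\cQ\times[0,1]^N$, $i=1,\dots,K$, such that
\[
\chi_{\mu_i}(Z)\ge\chi_{\mu_i}(Z_i)+\sigma\qquad\text{for all $i$ and all } Z\in\conv\{Z_j:j\ne i\}.
\]
The screening number $S(\sigma)$ is the largest size of a $\sigma$-menu.
\end{definition}

The items of a menu are $\sigma$-separated in the maximum norm, so $1\le S(\sigma)<\infty$. Clearly $S$ is nonincreasing. Spectral risks are linear on nonincreasing vectors. For spectral types it therefore suffices to check the inequality at $Z=Z_j$, $j\neq i$, and then $(\mu_i,Z_i^\downarrow)_i$ is a $\sigma$-menu.

\subsection{The Design Problem}

Let $X\subset\R^n$ be nonempty, compact and convex. The follower's losses $f(\cdot,\xi):X\to[0,1]$ are convex and Lipschitz; the Lipschitz constant plays no role. Write $Z_x:=(f(x,\xi))_{\xi\in\Xi}$ and
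\[
U_\mu(x):=\chi_\mu(Z_x),\qquad X^\epsilon(\mu):=\{x\in X:U_\mu(x)\le\min\nolimits_XU_\mu+\epsilon\}.
\]
The leader has a continuous loss $L:X\to[0,1]$, an original distribution $\mu^0\in\cQ$ and a price $\gamma>0$. With $W_1$ the order-$1$ Wasserstein distance, her cost is
\[
V(\mu):=\gamma W_1(\mu,\mu^0)+
\begin{cases}
\max_{x\in X^\epsilon(\mu)}L(x)&\text{(pessimistic case, $L$ concave)},\\
\min_{x\in X^\epsilon(\mu)}L(x)&\text{(optimistic case, $L$ convex)}.
\end{cases}
\]
All our results hold in each of the two cases. To treat them together, let $\Lambda:=L$ in the first and $\Lambda:=1-L$ in the second, and put
\[
\Phi(\mu):=\max_{x\in X^\epsilon(\mu)}\Lambda(x).
\]
Thus $\Lambda$ is concave, and $V-\gamma W_1(\cdot,\mu^0)$ equals $\Phi$ or $1-\Phi$, respectively.

\subsection{Solution Concept and Oracle Complexity}

\begin{definition}
(Approximate Stackelberg equilibrium \cite{stripe}.) A pair $(\hat x,\hat\mu)$ is an \emph{$(\epsilon,\delta)$-equilibrium} if $\hat x\in X^\epsilon(\hat\mu)$ and $V(\hat\mu)\le\inf_\cQ V+\delta$.
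\end{definition}

The two cases give the $\epsilon$-robust and the $\epsilon$-optimistic $\delta$-approximate Stackelberg equilibria of \cite{stripe}. We always assume $0<\epsilon\le1/4$ and $0<\delta\le1/12$, and we write
\[
\eta:=\epsilon\delta .
\]

A \emph{first-order oracle} assigns to each $x\in X$ the vector $Z_x$ and a subgradient at $x$ of each $f(\cdot,\xi)$. An algorithm knows the types, $X$, $L$, $\mu^0$ and $\gamma$, and it learns about $f$ only from the oracle. Computation between queries is unrestricted \cite{ny}. For a fixed family of types, $Q_n(\epsilon,\delta)$ is the least $q$ such that some randomized algorithm makes at most $q$ queries and returns an $(\epsilon,\delta)$-equilibrium with probability at least $2/3$, for all data $(X,f,L,\mu^0,\gamma)$ in dimension $n$ and every oracle.

\section{Game Analysis}
\label{sec:analysis}

We first reduce the leader's problem to approximating a few optimal value functions. We then approximate them with a number of queries proportional to the screening number. The last subsection shows that this is necessary.

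\subsection{Estimation of the Leader's Cost}
\label{sec:estimation}

For $0\le t\le\max_X\Lambda$, let
\[
X_t:=\{x\in X:\Lambda(x)\ge t\},\qquad v_t(\mu):=\min_{x\in X_t}U_\mu(x).
\]
The sets $X_t$ are compact and convex, $X_0=X$, and $t\mapsto v_t(\mu)$ is convex. Moreover,
\begin{equation}
\Phi(\mu)\ge t\iff v_t(\mu)-v_0(\mu)\le\epsilon .
\label{eq:level}
\end{equation}
Let $\cT$ be the set of multiples of $\delta/4$ in $[0,\max_X\Lambda]$, so that $|\cT|\le5/\delta$.

\begin{lemma}
\label{lem:levels}
Let $\sigma=\eta/48$, and suppose that $0\le\hat v_t-v_t\le4\sigma$ on $\cQ$ for every $t\in\cT$. Let $\hat\Phi(\mu)$ be the largest $t\in\cT$ with $\hat v_t(\mu)-\hat v_0(\mu)\le\epsilon+8\sigma$, where the inequality is taken to be strict in the pessimistic case. Let $\hat V$ be $V$ with $\hat\Phi$ in place of $\Phi$. Then $|\hat V-V|\le\delta/4$. In particular, every $\delta/2$-minimizer of $\hat V$ is a $\delta$-minimizer of $V$.
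\end{lemma}
\begin{proof}
By (\ref{eq:level}), every $t\in\cT$ with $t\le\Phi(\mu)$ has $\hat v_t(\mu)-\hat v_0(\mu)\le\epsilon+4\sigma$. Hence $\hat\Phi(\mu)\ge\Phi(\mu)-\delta/4$. Conversely, for $t=\hat\Phi(\mu)$ we have $v_t(\mu)-v_0(\mu)\le\epsilon+12\sigma=\epsilon(1+\delta/4)$. By convexity, $t'=t/(1+\delta/4)$ satisfies $v_{t'}(\mu)-v_0(\mu)\le\epsilon$. Thus $\Phi(\mu)\ge t'\ge t-\delta/4$.
\qed
\end{proof}

\subsection{Upper Bound by the Screening Number}

Fix $\sigma\in(0,1/2]$ and a nonempty compact convex set $D\subseteq X$. Our aim is to approximate $v(\mu):=\min_DU_\mu$ for all $\mu$ at once. The basic operation is a test of one benchmark.

\begin{lemma}
\label{lem:test}
There is a deterministic procedure that, given $Y\in[0,1]^N$, makes $O(n\ln(1/\sigma))$ queries and does one of the following.
\begin{itemize}
\item[(i)] It \emph{accepts} $Y$ and returns a queried point $x_Y\in D$ with $\ex(Z_{x_Y},Y)\le2\sigma$.
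\item[(ii)] It \emph{rejects} $Y$ and returns $\mu_Y\in\cQ$ and $\zeta_Y\in\mathfrak m_{\mu_Y}$ with $\langle\zeta_Y,Z_x\rangle\ge\chi_{\mu_Y}(Y)+\sigma$ for all $x\in D$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $\varphi(x):=\ex(Z_x,Y)$ is continuous and convex, with values in $[-1,1]$. If $\mu$ and $\zeta\in\mathfrak m_\mu$ attain the maxima defining $\varphi(x)$, and $g_\xi$ are the subgradients returned at $x$, then $\sum_\xi\zeta_\xi g_\xi$ is a subgradient of $\varphi$ at $x$. Run the center of gravity method on $\varphi$ in the affine hull of $D$. For any continuous convex function with values in $[-1,1]$, the best of its first $k$ query points is within $2(1-1/e)^{k/n}$ of the minimum \cite[Theorem 2.1]{bubeck}. Take $k=O(n\ln(1/\sigma))$ so that this error is at most $\sigma$. If the best value found is at most $2\sigma$, accept.

Otherwise, let $x_l$ be the query points and $g_{l,\xi}$ the subgradients, and define
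\[
\underline f(x,\xi):=\max\Big\{0,\ \max_l\,[f(x_l,\xi)+\langle g_{l,\xi},x-x_l\rangle]\Big\}.
\]
Then $0\le\underline f\le f$, and all the oracle answers are also valid for $\underline f$. Our run is therefore also a run on $x\mapsto\ex(\underline f(x,\cdot),Y)$, so the minimum of this function over $D$ exceeds $\sigma$. The set
\[
\cK:=\{Z\in[0,1]^N: Z\ge\underline f(x,\cdot)\text{ for some }x\in D\}
\]
is known to the algorithm. It is compact and convex, and it contains $Z_x$ for every $x\in D$. By monotonicity, $\min_\cK\ex(\cdot,Y)>\sigma$. Now (\ref{eq:mm2}) provides $\mu_Y$, and (\ref{eq:mm1}) provides $\zeta_Y$.
\qed
\end{proof}

For a finite set $A$ of benchmarks, let $\cK_A:=\conv\{Z_{x_Y}:Y\in A\text{ is accepted}\}$. We say that $A$ \emph{settles} a benchmark $Y'$ if at least one of the following holds:
\begin{itemize}
\item[(a)] $\ex(Z,Y')\le3\sigma$ for some $Z\in\cK_A$;
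\item[(b)] $\langle\zeta_Y,Y'\rangle<\chi_{\mu_Y}(Y)+\sigma$ for some rejected $Y\in A$.
\end{itemize}
In case (a), the known decisions already do almost as well as $Y'$. In case (b), $Y'$ is known to be unattainable. Enlarging $A$ preserves both conditions. Also $\{Y\}$ settles $Y$; for a rejected $Y$ this is because $\langle\zeta_Y,Y\rangle\le\chi_{\mu_Y}(Y)$.

\begin{lemma}
\label{lem:key}
In any list $Y_1,\dots,Y_s\in[0,1]^N$, there are at most $2S(\sigma)$ indices $i$ such that $\{Y_j:j\ne i\}$ does not settle $Y_i$.
\end{lemma}
\begin{proof}
Split these indices into $I^+$ and $I^-$ according to whether $Y_i$ is accepted or rejected. We show that each set has at most $S(\sigma)$ elements. Since $S(\sigma)\ge1$, we may assume that the set in question has at least two.

For $i\in I^+$, put $Z_i:=Z_{x_{Y_i}}$. Since (a) fails, $\ex(\cdot,Y_i)>3\sigma$ on $\conv\{Z_j:j\in I^+\setminus\{i\}\}$. By (\ref{eq:mm2}), there is $\mu_i$ such that every $Z$ in this convex hull satisfies
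\[
\chi_{\mu_i}(Z)>\chi_{\mu_i}(Y_i)+3\sigma\ge\chi_{\mu_i}(Z_i)+\sigma .
\]
The last step uses $\ex(Z_i,Y_i)\le2\sigma$. Hence $(\mu_i,Z_i)_{i\in I^+}$ is a $\sigma$-menu.

Now let $i,j\in I^-$ be distinct. Since $Y_i$ does not settle $Y_j$ through (b), we have $\langle\zeta_{Y_i},Y_j\rangle\ge\chi_{\mu_{Y_i}}(Y_i)+\sigma$. Every $Z\in\conv\{Y_j:j\in I^-\setminus\{i\}\}$ therefore satisfies
\[
\chi_{\mu_{Y_i}}(Z)\ge\langle\zeta_{Y_i},Z\rangle\ge\chi_{\mu_{Y_i}}(Y_i)+\sigma .
\]
Hence $(\mu_{Y_i},Y_i)_{i\in I^-}$ is a $\sigma$-menu.
\qed
\end{proof}

\begin{theorem}
\label{thm:upper}
For every family of coherent types and every $n$,
\[
Q_n(\epsilon,\delta)\le C\,\delta^{-1}\,nN\,\ln^2(1/\eta)\;S(\eta/48).
\]
\end{theorem}
\begin{proof}
Let $\sigma=\eta/48$ and $S=S(\sigma)$. Fix $t\in\cT$ and take $D=X_t$. Let $\cY$ be the grid of mesh $1/\lceil1/\sigma\rceil$ in $[0,1]^N$. Start with $A=\emptyset$, and repeat the following round while the set $\mathcal U\subseteq\cY$ of points not settled by $A$ is nonempty: draw $4S-1$ independent uniform points of $\mathcal U$, test them, and add them to $A$.

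Consider one more independent uniform point of $\mathcal U$. The $4S$ points are exchangeable, and the outcome of a test depends only on the point tested. By Lemma \ref{lem:key}, the extra point is left unsettled by the others with probability at most $1/2$. So each round at least halves the expected size of $\mathcal U$. Stop after at most $\lceil\log_2(15|\cY|/\delta)\rceil=O(N\ln(1/\eta))$ rounds. Then $\mathcal U=\emptyset$ with probability at least $1-\delta/15$.

Suppose that $\mathcal U=\emptyset$, and put $\hat v_t(\mu):=\min_{\cK_A}\chi_\mu$. For $x\in D$, choose $Y'\in\cY$ with $Z_x\le Y'\le Z_x+\sigma$. Every rejected $Y$ has $\langle\zeta_Y,Y'\rangle\ge\langle\zeta_Y,Z_x\rangle\ge\chi_{\mu_Y}(Y)+\sigma$, so $Y'$ must be settled through (a). Therefore $\cK_A\ne\emptyset$, and $\hat v_t(\mu)\le\chi_\mu(Y')+3\sigma\le U_\mu(x)+4\sigma$ for every $\mu$. This gives $\hat v_t\le v_t+4\sigma$. By convexity of $f$, each element of $\cK_A$ is at least $Z_x$ for some $x\in D$, so $\hat v_t\ge v_t$.

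Do this for every $t\in\cT$. With probability at least $2/3$ all runs succeed, and Lemma \ref{lem:levels} yields a $\delta$-minimizer $\hat\mu$ of $V$ without further queries. One more run of the center of gravity method finds $\hat x\in X^\epsilon(\hat\mu)$. The bound is the product of the numbers of levels, rounds, tests per round and queries per test.
\qed
\end{proof}

The queries do not depend on $\mu^0$ or $\gamma$. One run thus solves the design problem for all original distributions and all prices.

\subsection{Lower Bound by the Screening Number}

Let $(\mu_i,Z_i)_{i\le K}$ be a $\sigma$-menu with $K\ge2$. By (\ref{eq:mm1}), there are $\zeta_i\in\mathfrak m_{\mu_i}$ such that the affine functions
\[
a_i(z):=\chi_{\mu_i}(Z_i)+\sigma-\langle\zeta_i,z\rangle
\]
satisfy $a_i(Z_j)\le0$ for all $j\ne i$. As $\chi_{\mu_i}(Z_i)+\sigma\le1$, we also have $a_i\le1$ on $[0,1]^N$.

We will let the follower choose any loss $z\in[0,1]^N$ for a sure fee $\pi(z)$. In the $i$th instance, one term of the fee is discounted by an amount $u\ge0$:
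\[
\pi(z):=\max\{0,\max_ja_j(z)\},\qquad
\pi_i(z,u):=\max\{0,\ a_i(z)-u,\ \max_{j\ne i}a_j(z)\}.
\]
The gain of population $\mu$ from this discount is
\[
G_i(\mu,u):=\min_{z\in[0,1]^N}[\chi_\mu(z)+\pi(z)]-\min_{z\in[0,1]^N}[\chi_\mu(z)+\pi_i(z,u)].
\]
It is nondecreasing in $u$, and $0\le G_i(\mu,u)\le u$. The next lemma says that $\mu_i$ gains from the $i$th discount, and that no population gains much from many different discounts.

\begin{lemma}
\label{lem:gain}
(i) If $u\ge a_i(Z_i)$, then $G_i(\mu_i,u)\ge\sigma$. (ii) For all $\mu\in\cQ$ and $u\ge0$, we have $\sum_{i=1}^KG_i(\mu,u)\le u$.
\end{lemma}
\begin{proof}
(i) For every $z$, we have $\chi_{\mu_i}(z)+\pi(z)\ge\langle\zeta_i,z\rangle+a_i(z)=\chi_{\mu_i}(Z_i)+\sigma$. On the other hand, $\pi_i(Z_i,u)=0$.

(ii) Let $z^i$ minimize $\chi_\mu+\pi_i(\cdot,u)$. Let $\bar z$ and $\bar\pi$ be the averages over $i$ of $z^i$ and $\pi_i(z^i,u)$. Since $a_j(z^i)\le\pi_i(z^i,u)+u\mathbf 1_{\{i=j\}}$, we have $a_j(\bar z)\le\bar\pi+u/K$ for every $j$. By convexity of $\chi_\mu$,
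\[
\chi_\mu(\bar z)+\pi(\bar z)\le\frac1K\sum_{i=1}^K[\chi_\mu(z^i)+\pi_i(z^i,u)]+\frac uK ,
\]
which gives the claim.
\qed
\end{proof}

Let $\kappa$ be the least positive integer with $(3\delta)^\kappa\le16\eta$. Then $\kappa\le2$ if $\delta\le\epsilon$, and $\kappa\le\lceil2\ln(1/\eta)/\ln(1/\delta)\rceil$ in general.

\begin{theorem}
\label{thm:lower}
Let $n\ge N+1$. For every family of coherent types,
\[
Q_n(\epsilon,\delta)\ge\tfrac23\,S(32\kappa\eta)-\tfrac1{4\eta}.
\]
For every family of spectral types, $Q_n(\epsilon,\delta)\ge\frac23S(32\eta)-8$. In the hard instances, $X$ is a cube and $L$ is affine. Any $\mu^0$ and $\gamma$ may be used for which all populations of the underlying menu satisfy $\gamma W_1(\mu_i,\mu^0)\le\delta$.
\end{theorem}
\begin{proof}
Take a $\sigma$-menu of size $K\ge2$, where $\sigma=32\kappa\eta$ for general types and $\sigma=32\eta$ for spectral types. Put $B=1/(4\eta)$ and $B=8$, respectively. Fix $\mu^0$ and $\gamma$ as in the statement; every small $\gamma$ qualifies. We show that $\frac23K-B$ queries are necessary.

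\emph{Step 1: the discounts.} We claim that there are $u_i\in(0,1]$ such that
\begin{align}
&G_i(\mu_i,u_i)-G_i(\mu_i,3\delta u_i)\ge16\eta&&\text{for all }i,\label{eq:own}\\
&\#\{i:G_i(\mu,u_i)\ge4\eta\}\le B&&\text{for all }\mu\in\cQ.\label{eq:few}
\end{align}
For general types, Lemma \ref{lem:gain}(i) gives
\[
G_i(\mu_i,1)-G_i(\mu_i,(3\delta)^\kappa)\ge\sigma-16\eta\ge16\kappa\eta .
\]
By telescoping, (\ref{eq:own}) holds for some $u_i\in\{1,3\delta,\dots,(3\delta)^{\kappa-1}\}$. Lemma \ref{lem:gain}(ii) with $u=1$ gives (\ref{eq:few}).

For spectral types, take the $Z_i$ nonincreasing and $\zeta_i=\omega_{\mu_i}$. Then $a_i(Z_i)=\sigma$. With $u_i=\sigma$, the left side of (\ref{eq:own}) is at least $(1-3\delta)\sigma\ge24\eta$. Lemma \ref{lem:gain}(ii) with $u=\sigma$ gives (\ref{eq:few}).

\emph{Step 2: the instances.} Let $x=(z,w)\in[0,1]^N\times[0,1]$, with dummy coordinates added if $n>N+1$, and let $\Lambda(x)=w$. Instance $i$ has the loss
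\[
f_i(x,\xi):=\tfrac14\big[z_\xi+\pi_i(z,u_i\,r(w))\big]+cw .
\]
Here $r(w)=1-w$ and $c=\epsilon$ in the pessimistic case, while $r(w)=w$ and $c=\epsilon/(1-3\delta)$ in the optimistic case. The loss $f_i$ is convex and piecewise affine, with values in $[0,1]$. By positive homogeneity and translation equivariance, $\min_zU_\mu(z,w)$ equals, up to a term that does not depend on $w$,
\[
\psi(w):=cw-\tfrac14G_i(\mu,u_i\,r(w)).
\]
Thus $\Phi(\mu)$ is the largest $w\in[0,1]$ with $\psi(w)\le\min\psi+\epsilon$.

\emph{Step 3: every $\delta$-minimizer $\mu$ of $V$ in instance $i$ has $G_i(\mu,u_i)\ge4\eta$.}

In the pessimistic case, $\psi$ is increasing. For the design $\mu_i$ and $w\ge1-3\delta$, (\ref{eq:own}) gives $\psi(w)-\psi(0)\ge\epsilon(1-3\delta)+4\eta>\epsilon$. Hence $V(\mu_i)\le1-2\delta$, and a $\delta$-minimizer $\mu$ has $\Phi(\mu)\le1-\delta$. Put $G:=G_i(\mu,u_i)$. For the design $\mu$ we have $\psi(w)-\psi(0)\le\epsilon w+G/4$. If $G<4\eta$, it would follow that $\Phi(\mu)\ge1-G/(4\epsilon)>1-\delta$, a contradiction.

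In the optimistic case, consider first the design $\mu_i$. If $w\ge3\delta$, then $\psi(1)-\psi(w)\le c(1-3\delta)=\epsilon$. If $w<3\delta$, then (\ref{eq:own}) and $\delta\le1/12$ give $\psi(1)-\psi(w)\le c-4\eta\le\epsilon$. Hence $\Phi(\mu_i)=1$ and $V(\mu_i)\le\delta$. A $\delta$-minimizer $\mu$ thus has $w:=\Phi(\mu)\ge1-2\delta$. For this design, $\psi(w)\le\psi(0)+\epsilon=\epsilon$ yields $\frac14G_i(\mu,u_i)\ge c(1-2\delta)-\epsilon\ge\eta$.

\emph{Step 4: counting.} Let $f_0$ be defined like $f_i$, with $\pi$ in place of $\pi_i$. Order the $K+1$ affine pieces of the fee in the same way in all instances, and let each oracle differentiate the first maximal piece. Passing from $f_0$ to $f_i$ only lowers the piece $a_i$. The two oracles therefore agree at $x$ unless $a_i$ is the first maximal piece of $\pi$ at $x$.

Fix the random bits of an algorithm that makes at most $q$ queries, and run it on $f_0$. For all but at most $q$ indices $i$, its run on $f_i$ is identical and returns the same design. By Step 3 and (\ref{eq:few}), that design is correct in at most $B$ instances. Averaging over the random bits and over $i$ gives $2/3\le(q+B)/K$.
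\qed
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together give (\ref{eq:main}).

\begin{remark}
\label{rem:price}
The quantity $Q_n$ is a worst case over $\mu^0$ and $\gamma$, but both bounds have versions for fixed $\mu^0$ and $\gamma$. A design with $\gamma W_1(\mu,\mu^0)>1$ is worse than $\mu^0$, and the proof of Theorem \ref{thm:upper} applies unchanged to any compact convex subset of $\cQ$. So the upper bound holds with menus whose populations lie in the Wasserstein ball of radius $1/\gamma$ around $\mu^0$. The lower bound holds with the ball of radius $\delta/\gamma$.
\end{remark}

\section{Single-Level Reformulation for Law-Invariant Types}
\label{sec:reform}

In this section, we determine how large the screening number of a law-invariant family can be, and we also account for the computation between queries.

\subsection{A Universal Set of Benchmarks}

For $j=1,\dots,N$, let $A_j(Z):=\frac1j\sum_{\xi\le j}Z^\downarrow_\xi=\text{AV@R}_{1-j/N}(Z)$. If $A_j(Z)\le A_j(Y)$ for all $j$, then $Z$ lies below a convex combination of permutations of $Y$ \cite{moa}. In that case $\rho(Z)\le\rho(Y)$ for every law-invariant coherent $\rho$. By translation equivariance, every population of law-invariant types satisfies
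\begin{equation}
|\chi_\mu(Z)-\chi_\mu(Y)|\le\mathsf d(Z,Y):=\max_j|A_j(Z)-A_j(Y)|.
\label{eq:lip}
\end{equation}

\begin{lemma}
\label{lem:net}
For $\sigma\in(0,1]$, there is a set $\cY_\sigma\subset[0,1]^N$ such that every $Z\in[0,1]^N$ has $\mathsf d(Z,Y)\le\sigma$ for some $Y\in\cY_\sigma$. Its size, and the time needed to list it, are at most $N^C\exp(C\sqrt{\ln N/\sigma})$.
\end{lemma}
\begin{proof}
\emph{Step 1: one scale.} Let $g$ be concave, nondecreasing and $1$-Lipschitz on $[0,1]$, with $g(0)=0$. Given an integer $r\ge1$, we encode $g$ to accuracy $r^{-2}$ by one of $e^{Cr}$ codes. Consider the Moreau envelope
\[
E(s):=\max_{u\in[0,1]}\,[g(u)-\tfrac12(u-s)^2].
\]
The function $E$ is concave, $E(s)+s^2/2$ is convex, and $-1/2\le E\le1$ on $[-1,1]$. Let $p\in[0,1]$ be a supergradient of $g$ at $u$. Bounding $g$ by its tangent at $u$ gives
\[
g(u)\le E(s)+\tfrac12(u-s)^2\le g(u)+\tfrac12(s-u+p)^2 .
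\]
Put $e_i:=\lfloor r^2E(i/r)\rfloor$ for $|i|\le r$. Since $u-p\in[-1,1]$, the number $\min_i[e_i/r^2+\frac12(u-i/r)^2]$ is within $r^{-2}$ of $g(u)$. The second differences of $r^2E(i/r)$ lie in $[-1,0]$, so those of $(e_i)$ lie in $\{-2,-1,0,1\}$. The first two terms have at most $3r^2$ possible values each. Thus $(e_i)$ belongs to an explicit list of at most $9r^44^{2r}$ sequences.

\emph{Step 2: all scales.} Let $R=\lceil4/\sigma\rceil$ and $m=\lceil\log_2N\rceil$. We may assume that $Z$ is nonincreasing, and we pad it with zeros to length $2^m$. Let $H$ be the piecewise linear interpolation of $j\mapsto\sum_{\xi\le j}Z_\xi$. For $b=0,\dots,m$, record the integers
\[
p_b:=\lfloor R\,H(2^b)/2^b\rfloor,\qquad q_b:=\lfloor R\,Z_{2^b}\rfloor .
\]
Both sequences are nonincreasing in $\{0,\dots,R\}$. Each has at most $\binom{R+m+1}{R}\le e^{2\sqrt{R(m+1)}}$ possibilities, because $\ln\binom{a+a'}a\le a\ln(1+a'/a)+a'\ln(1+a/a')$ and $\ln(1+s)\le\sqrt s$.

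For $b<m$, put $w_b:=q_b+1-q_{b+1}\ge1$. The slopes of $H$ on $[2^b,2^{b+1}]$ lie in $[q_{b+1}/R,(q_b+1)/R]$. Hence
\[
H(2^b(1+u))=H(2^b)+\frac{2^b}R\,[q_{b+1}u+w_b\,g_b(u)],\qquad u\in[0,1],
\]
with $g_b$ as in Step 1. Record the code of $g_b$ with $r_b=\lceil\sqrt{w_b}\rceil$. The recorded data determine $H$ on $[2^b,2^{b+1}]$ to within $2^{b+1}/R$. They therefore determine every $A_j(Z)=H(j)/j$ to within $2/R$. Since $\sum_bw_b\le R+m$, the Cauchy--Schwarz inequality gives $\sum_br_b\le m+\sqrt{m(R+m)}$. The number of possible records is thus at most $\exp(C\sqrt{mR}+Cm)$.

For each record, solve a linear program to find a nonincreasing $Y\in[0,1]^N$ whose values $A_j(Y)$ are within $2/R$ of the decoded ones. Put $Y$ in $\cY_\sigma$ if it exists. The program for the record of $Z$ is feasible, and its solution has $\mathsf d(Z,Y)\le4/R\le\sigma$.
\qed
\end{proof}

\subsection{An Approximation Scheme}

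Call an instance \emph{polyhedral} if $\Theta$ is finite, all numerical data are rational, and $X$ and the epigraphs of $f(\cdot,\xi)$, $-\Lambda$ and $\rho_\theta$ are given as projections of rational polyhedra. This allows AV@R types \cite{ru}, spectral types and absolute semideviation types.

\begin{theorem}
\label{thm:scheme}
Let all types be law-invariant.
\begin{itemize}
\item[(i)] $S(\sigma)\le N^C\exp(C\sqrt{\ln N/\sigma})$ for $\sigma\in(0,1]$.
\item[(ii)] If $\Theta$ is finite, an $(\epsilon,\delta)$-equilibrium is obtained deterministically from at most $N^C\exp(C\sqrt{\ln N/\eta})$ convex programs in $x$ and linear programs in $\mu$.
\item[(iii)] For a polyhedral instance of bit size $|I|$, the total running time is at most
\[
|I|^C\exp\big(C\sqrt{\ln N/\eta}\big)\le|I|^{O(1)}\,2^{O(1/(\epsilon\delta))}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) By (\ref{eq:lip}), the items of a $\sigma$-menu are $\sigma$-separated in $\mathsf d$. Hence $S(\sigma)\le|\cY_{\sigma/3}|$.

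(ii) Let $\sigma=\eta/48$. For $t\in\cT$ and $Y\in\cY_\sigma$, solve the convex program
\[
\phi_t(Y):=\min_{x\in X_t}\max_{\theta\in\Theta}\,[\rho_\theta(Z_x)-\rho_\theta(Y)].
\]
The functions $\ell_{t,Y}(\mu):=\chi_\mu(Y)+\phi_t(Y)$ are affine in $\mu$, and $\ell_{t,Y}\ge v_t$. Put $\hat v_t:=\min_Y\ell_{t,Y}$. If $x$ attains $v_t(\mu)$ and $\mathsf d(Z_x,Y)\le\sigma$, then (\ref{eq:lip}) gives $\ell_{t,Y}(\mu)\le v_t(\mu)+2\sigma$. So Lemma \ref{lem:levels} applies, and it remains to minimize $\hat V$.

In the pessimistic case, $\hat\Phi(\mu)\le t$ holds exactly when, for some $Y\in\cY_\sigma$,
\[
\ell_{t',Y'}(\mu)\ge\ell_{0,Y}(\mu)+\epsilon+8\sigma\qquad\text{for all }Y'\in\cY_\sigma\text{ and all }t'\in\cT\text{ with }t'>t .
\]
For each pair $(t,Y)$, minimize $t+\gamma W_1(\mu,\mu^0)$ subject to these constraints. In the optimistic case, $t$ satisfies the inequality defining $\hat\Phi(\mu)$ exactly when, for some $Y\in\cY_\sigma$,
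\[
\ell_{t,Y}(\mu)\le\ell_{0,Y'}(\mu)+\epsilon+8\sigma\qquad\text{for all }Y'\in\cY_\sigma .
\]
For each pair $(t,Y)$, minimize $1-t+\gamma W_1(\mu,\mu^0)$ subject to these constraints. Each problem is a linear program in a transport plan from $\mu^0$ to $\mu$. The best of their solutions is a minimizer $\hat\mu$ of $\hat V$. Take $\hat x$ to minimize $U_{\hat\mu}$. The factor $|\cT|\le5/\eta$ is absorbed by the exponential.

(iii) For polyhedral data, all these programs are linear, with bit size polynomial in $|I|$, $|\cY_\sigma|$ and $1/\eta$. The last inequality follows from $2\sqrt{\ln N/\eta}\le\ln N+1/\eta$.
\qed
\end{proof}

\subsection{Optimality for Average Value-at-Risk Types}

Both lower bounds below use the fact that the AV@Rs at many levels can be perturbed independently. We label the type $\text{AV@R}_\theta$ by its level $\theta\in[0,1)$, as in \cite[Example 2]{stripe}.

\begin{lemma}
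\label{lem:embed}
Let $M\ge1$ be an integer, $0<h\le1/2$, $N\ge Me^{2hM}$ and $\tau=h/(2M)$. There are integers $1\le j_1<\dots<j_M\le N$, numbers $b_1,\dots,b_M$, and an affine map $y\mapsto Z(y)$ from $[0,1]^M$ to the nonincreasing vectors in $[0,1]^N$, such that
\[
A_{j_a}(Z(y))=b_a+\tau y_a\qquad(a=1,\dots,M).
\]
\end{lemma}
\begin{proof}
Put $j_0=0$, $j_1=1$ and $j_a=\lceil j_{a-1}/(1-h)\rceil$ for $a\ge2$. Then $j_a-j_{a-1}\ge hj_a$, and $j_M\le\sum_{i<M}(1-h)^{-i}\le Me^{2hM}$. With $y_0=0$, define
\[
Z_\xi(y):=1-\frac{2a-1}{2M}+\tau\,\frac{j_ay_a-j_{a-1}y_{a-1}}{j_a-j_{a-1}}\qquad\text{for }j_{a-1}<\xi\le j_a,
\]
and $Z_\xi(y):=0$ for $\xi>j_M$. The last term has modulus at most $\tau/h=1/(2M)$. So the entries of block $a$ lie in $[1-a/M,1-(a-1)/M]$, and $Z(y)$ is nonincreasing. Summed over $\xi\le j_a$, the last terms telescope to $\tau j_ay_a$.
\qed
\end{proof}

\begin{theorem}
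\label{thm:avar}
Let the types be $\text{AV@R}_\theta$ with $\theta\in\{0,1/N,\dots,1-1/N\}$. Suppose that $(\ln N)/N\le\eta\le1/(4096\ln N)$, and put $k=\lfloor\frac1{64}\sqrt{\ln N/\eta}\rfloor$. Then $S(32\eta)\ge e^{k/8}$. Consequently, as $N\to\infty$ and uniformly in this range,
\[
\ln Q_{N+1}(\epsilon,\delta)=\Theta\Big(\sqrt{\ln N/(\epsilon\delta)}\Big).
\]
For a suitable $\mu^0$, the lower bound holds at every price $\gamma\le2k\delta$.
\end{theorem}
\begin{proof}
The assumptions give $\frac14\ln N\le k\le\frac12\sqrt N$. So Lemma \ref{lem:embed} applies with $M=2k$ and $h=(\ln N)/(8k)$, and $\tau=(\ln N)/(32k^2)\ge128\eta$.

By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most an $e^{-k/8}$ fraction of $\{0,1\}^k$. Greedy selection thus gives at least $e^{k/8}$ words at pairwise distance at least $k/4$. For each selected word $s$, let $I_s=\{2i-s_i:1\le i\le k\}$. Let $\mu_s$ be uniform on the types $A_{j_a}$ with $a\in I_s$, and let $Z_s:=Z(\mathbf 1-\mathbf 1_{I_s})$. For distinct words $s$ and $s'$,
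\[
\chi_{\mu_s}(Z_{s'})-\chi_{\mu_s}(Z_s)=\tau\,|I_s\setminus I_{s'}|/k\ge\tau/4\ge32\eta .
\]
The types are spectral and the items are nonincreasing, so this is a $32\eta$-menu.

Let $\mu^0$ be uniform on all $2k$ types $A_{j_a}$. To reach $\mu_s$, move mass $1/(2k)$ within each consecutive pair of levels. The pairs span disjoint subintervals of $[0,1]$, so $W_1(\mu_s,\mu^0)\le1/(2k)$. Theorem \ref{thm:lower} now gives the lower bound. The upper bound follows from Theorems \ref{thm:upper} and \ref{thm:scheme}(i), since $\ln(1/\eta)\le\ln N\le\sqrt{\ln N/\eta}$ in this range.
\qed
\end{proof}

When $\epsilon=\delta$, the threshold $2k\delta$ has order $\sqrt{\ln N}$. The lower bound then holds at any fixed Wasserstein price once $N$ is large.

The same exponent appears when the instance is given explicitly. The Gap Exponential Time Hypothesis (Gap-ETH) \cite{dinur,mr} asserts that there are constants $c_0,c_1>0$ with the following property. No algorithm running in time $O(2^{c_0m})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $c_1m$ clauses.

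\begin{theorem}
\label{thm:hard}
Consider polyhedral instances with AV@R types, affine $f$ and $L$, and $\gamma=1$.
\begin{itemize}
\item[(i)] Unless $\mathrm P=\mathrm{NP}$, no algorithm finds an $(\epsilon,\delta)$-equilibrium in time polynomial in $|I|$, $1/\epsilon$ and $1/\delta$.
\item[(ii)] Under Gap-ETH, there is $c>0$ such that no algorithm finds one in time $|I|^{O(1)}\exp(c\sqrt{\ln N/\eta})$. Nor does any algorithm find one in time $|I|^{O(1)}2^{o(1/\eta)}$.
\end{itemize}
\end{theorem}
\begin{proof}
Take a 3-CNF formula with $m$ clauses and an integer $\nu$ with $48\le\nu\le m$. Suppose that either the formula is satisfiable or every assignment violates at least $\nu$ clauses. Put $M=3m$ and choose an integer $l$ with $\ln M\le l\le M/2$. Apply Lemma \ref{lem:embed} with $h=l/M$ and $N=M8^l$. The types are $A_{j_1},\dots,A_{j_M}$. We identify them with the literal occurrences so that each clause receives three consecutive levels. Let $\mu^0$ be uniform, and set
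\[
\epsilon=\nu\tau/96,\qquad\delta=1/m .
\]
Then $\tau\le2\epsilon$ and $\epsilon\le1/1152$.

A decision $x=(u,s,w)$ consists of $w\in[0,1]$, a number $u_p\in[0,1-w]$ for each variable $p$, and a number $s_i\in[0,w]$ for each clause $i$. Let $\bar s$ be the mean of the $s_i$. If $a$ is an occurrence of variable $p$ in clause $i$, put
\[
y_a:=\tfrac12\,[F_a+w+s_i-\bar s]\in[0,1],
\]
where $F_a=1-w-u_p$ if the literal is positive and $F_a=u_p$ if it is negative. Let $L(x)=w$ and
\[
f(x,\xi):=\tfrac14+\tfrac12Z_\xi(y)+(\pm2\epsilon-\tau/4)\,w\in[0,1],
\]
with the plus sign in the pessimistic case and the minus sign in the optimistic case.

For a design $\mu$, let $\Delta_1(\mu)$ be the least $\mu$-mass of false literal occurrences over all truth assignments. Let $\Delta_2(\mu):=\sum_i(1/m-\mu(\text{clause }i))_+$, and put $\Delta:=\Delta_1+\Delta_2\in[0,2]$. The minimization defining $\Delta_1$ separates over the variables, so $\Delta(\mu)$ is computable in polynomial time. For fixed $w$,
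\[
\min_{u,s}\ \sum_a\mu_ay_a=\tfrac12\,[(1-w)\Delta_1+w-w\Delta_2].
\]
Hence $\min_{u,s}U_\mu$ is affine in $w$, with slope $\pm2\epsilon-\tau\Delta/4$. Note that $\tau\Delta/4\le\epsilon$. In the pessimistic case, the largest $\epsilon$-optimal $w$ is $\epsilon/(2\epsilon-\tau\Delta/4)$. In the optimistic case, the smallest is $1-\epsilon/(2\epsilon+\tau\Delta/4)$. Both numbers equal $1/2$ when $\Delta=0$, and both are always at least
\[
\frac12+\frac{\tau\Delta}{24\epsilon}=\frac12+\frac{4\Delta}\nu .
\]

Suppose that the formula is satisfiable. Put mass $1/m$ on one true literal of each clause. This design has $\Delta=0$ and $W_1(\mu,\mu^0)\le1/m$, so $\inf V\le1/2+\delta$. Every equilibrium design $\hat\mu$ then has $4\Delta(\hat\mu)/\nu\le2\delta$, that is, $\Delta(\hat\mu)\le\nu/(2m)$. Suppose instead that every assignment violates at least $\nu$ clauses. Any $\nu$ clauses carry mass at least $\nu/m-\Delta_2(\mu)$, so $\Delta(\mu)\ge\nu/m$ for every $\mu$. An equilibrium therefore distinguishes the two cases.

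For (i), repeat each clause of an arbitrary 3-CNF formula $48$ times, and take $\nu=48$ and $l=\lceil\ln M\rceil$. Then $|I|$, $1/\epsilon$ and $1/\delta$ are polynomial in $m$.

For (ii), take $\nu=\lceil c_1m\rceil$. Then $1/\eta=192mM^2/(\nu l)=\Theta(m^2/l)$ and $\ln N\le4l$, so $\sqrt{\ln N/\eta}=O(m)$. With $l=\lceil\ln M\rceil$ the instance has polynomial size, which proves the first claim. With $l=\lceil\lambda M\rceil$ for a constant $\lambda>0$, we have $|I|\le m^{O(1)}2^{O(\lambda m)}$ and $1/\eta=\Theta(m/\lambda)$. Choosing $\lambda$ small in terms of $c_0$ and the exponent of $|I|$ proves the second claim.
\qed
\end{proof}

\section{Applications}
\label{sec:apps}

Theorems \ref{thm:upper} and \ref{thm:lower} turn questions about algorithms into questions about menus. We illustrate this with two classes of types.

\subsection{Populations with Distortion Risk Measures}

A continuous, concave, nondecreasing distortion $g_\theta:[0,1]\to[0,1]$ with $g_\theta(0)=0$ and $g_\theta(1)=1$ defines a spectral type for every sample size $N$, with weights $\omega_\theta(\xi)=g_\theta(\xi/N)-g_\theta((\xi-1)/N)$. Assume that $g_\theta(p)$ is continuous in $\theta$.

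\begin{corollary}
\label{cor:dichotomy}
The complexity $Q_n(\epsilon,\delta)$ is bounded by a polynomial in $n$, $N$, $1/\epsilon$ and $1/\delta$ if and only if the distortions $\{g_\theta\}$ span a finite-dimensional space.
\end{corollary}
\begin{proof}
Suppose that their affine hull has dimension $d<\infty$, and choose an affine basis $g_{\theta_0},\dots,g_{\theta_d}$. Then $\chi_\mu(Z)=\rho_{\theta_0}(Z)+\langle m(\mu),r(Z)\rangle$, where $r(Z)=(\rho_{\theta_a}(Z)-\rho_{\theta_0}(Z))_{a=1}^d\in[-1,1]^d$ for $Z\in[0,1]^N$, and $m(\mu)$ ranges over a bounded set that does not depend on $N$. For a $\sigma$-menu, write $m_i=m(\mu_i)$ and $r_i=r(Z_i)$. Adding the incentive inequalities of $i$ and $j$ gives $\langle m_i-m_j,r_j-r_i\rangle\ge2\sigma$. Hence $\|(m_i-r_i)-(m_j-r_j)\|_2^2\ge8\sigma$. Comparing volumes gives $S(\sigma)=O(\sigma^{-d/2})$ uniformly in $N$, and Theorem \ref{thm:upper} applies.

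Now suppose that the span is infinite-dimensional, and fix any $d$. By continuity, $d+1$ affinely independent distortions remain so on $\{0,1/N,\dots,1\}$ for some $N$. For this $N$, the set $\{\omega_\mu:\mu\in\cQ\}$ contains a $d$-dimensional ball. It thus contains $\Omega(\sigma^{-d/2})$ points $\omega_i$ at pairwise Euclidean distance at least $2\sqrt{N\sigma}$. We screen them with the quadratic scoring rule \cite{brier}:
\[
Z_i(\xi):=1-\frac{2\xi-1}{2N}+\frac{\|\omega_i\|_2^2-2\omega_i(\xi)}{4N}.
\]
The last term has modulus at most $1/(2N)$, so $Z_i$ is a nonincreasing vector in $[0,1]^N$. For $j\ne i$, we have $\langle\omega_i,Z_j-Z_i\rangle=\|\omega_i-\omega_j\|_2^2/(4N)\ge\sigma$. Theorem \ref{thm:lower} gives $Q_{N+1}(\epsilon,\delta)=\Omega(\eta^{-d/2})$ as $\eta\to0$. Since $d$ is arbitrary, no polynomial bound holds.
\qed
\end{proof}

The exponent $d/2$ is the familiar one from polyhedral approximation \cite{dudley}. The corollary shows that having few parameters does not make a family easy to design. The one-parameter family $g_\theta(p)=p^\theta$, $\theta\in[1/2,1]$, requires superpolynomially many queries.

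\subsection{Task Weights in Guided Learning}

Liu and Zhu also read STRIPE as guided meta-learning, in which the leader chooses a distribution over learning tasks and the follower trains on the mixture. Suppose that the tasks are different law-invariant risk attitudes toward one convex loss on a common sample. By Theorems \ref{thm:upper} and \ref{thm:scheme}(i), globally near-optimal task weights are then found with polynomially many queries at any fixed accuracy, however many tasks there are.

This conclusion depends on law invariance. Let $N=2k$ and $\rho_\theta(Z)=Z_\theta$ for $\theta=1,\dots,N$, so that the tasks have unrelated convex losses. Take the sets $I_s$ from the proof of Theorem \ref{thm:avar}. The uniform distributions on the $I_s$, paired with the losses $\mathbf 1-\mathbf 1_{I_s}$, form a $\frac14$-menu of size at least $e^{N/16}$. For $\epsilon=\delta=1/16$ we have $32\kappa\eta=1/4$, and Theorem \ref{thm:lower} gives
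\[
Q_{N+1}(1/16,1/16)\ge\tfrac23\,e^{N/16}-64 .
\]

\section{Concluding Remarks}
\label{sec:conclusion}

We have shown that, up to polynomial factors, the number of queries needed to design risk preferences is the number of populations that a menu can screen with margin of order $\epsilon\delta$. Law invariance limits this number. It yields an approximation scheme with exponent $\sqrt{\ln N/(\epsilon\delta)}$, and AV@R types show that this exponent is optimal.

Three questions remain. First, for nonspectral types and $\epsilon$ smaller than every fixed power of $\delta$, the margins in our two bounds differ by the unbounded factor $\kappa$. Second, at a fixed Wasserstein price, Remark \ref{rem:price} leaves a gap between the radii $\delta/\gamma$ and $1/\gamma$. Third, our upper bounds do not cover a pessimistic leader with a general convex loss, for whom evaluating even one design is a convex maximization problem.

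\end{document}
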